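# HOW LONG CAN A FORECAST HORIZON BE? SHARP BOUNDS FOR MONOTONE NONHOMOGENEOUS MARKOV DECISION PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheevaprawatdomrong, Schochetman, Smith and Garcia gave an algorithm which, under monotonicity assumptions, finds a forecast horizon for every well-posed nonhomogeneous Markov decision process (MDP). We determine how long this horizon can be when all their assumptions hold and each period's data come from a finite menu.

In the worst case there is no computable bound. For each rational discount factor $\alpha\in(1/2,1)$, we construct menus for selling two identical assets in which every forecast has a unique optimal policy, yet the longest horizon grows like the busy beaver function of the menu's bit size.

We also consider independent period data in which each of the two extreme items on the menu has probability at least $p$. Put $T=1/(1-\alpha)$. For selling one asset with offers in $\{0,\dots,g\}$, $g\ge2$, the expected least horizon is at most $\frac12T\ln T+T\ln g+20T/p$, whatever the costs and offer distributions. No constant below $\frac12$ works for all $g$. For general monotone problems with three states, the expected horizon can be exponential in $T$, and it has no bound independent of the data. We find the exact exponent of its dependence on a condition number.

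*Mathematics Subject Classification.* Primary 90C40; Secondary 90C39, 03D35.

*Key words and phrases.* Forecast horizon, well-posed problem, asset selling, lower bound, undecidability.

## 1. Introduction and Preliminaries

A planner facing an infinite horizon can obtain only finitely many periods of data. A *forecast horizon* is a number of periods whose data identify a first policy that is optimal whatever follows. A problem which has one is *well-posed*. Cheevaprawatdomrong, Schochetman, Smith and Garcia (2007), referred to below as CSSG, solved every well-posed problem in a class of monotone MDPs. Their algorithm completes the known data with two extreme homogeneous forecasts, and it stops when the two completions share an optimal first policy.

This algorithm stops at the least forecast horizon (Lemma 2.2), so no correct algorithm can stop sooner. What might be improved is the guarantee in Theorems 6.7 and 7.1 of CSSG, which says only that the stopping time is finite. We ask what bounds can replace it. The data of each period, called a *regime*, will be drawn from a finite menu. Write $\alpha$ for the discount factor and $T=1/(1-\alpha)$. There are three main results.

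1. **Worst case.** If every forecast from a menu is well-posed, one horizon serves for all of them. For selling two identical assets, with any rational $\alpha\in(1/2,1)$, this horizon can exceed every computable function of the menu's bit size. Its existence is undecidable. All seven assumptions of CSSG hold in these examples (Theorem 6.1, Corollary 6.2).

2. **Random forecasts.** Suppose that regimes are independent and that each extreme regime has probability at least $p$. For fixed $\alpha$ and $p$, the largest expected horizon is $\kappa^{\ln p/\ln\alpha+o(1)}$, where $\kappa$ is a condition number of the two extreme forecasts. The upper bound holds for any fixed state and action sets, and three states with two actions each attain it (Theorems 3.1 and 3.3).

3. **Random forecasts for one asset.** In the asset selling model of CSSG, $\kappa$ plays no role. We bound the expected horizon in closed form, independently of the costs and offer distributions. The leading term $\frac12T\ln T$ has the best constant valid for all offer ranges (Theorems 4.2 and 4.3).

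Earlier work has concentrated on existence and detection. Bes and Lasserre (1986) gave a stopping rule that terminates under uniqueness, and Bean et al. (1992) tested a proposed horizon by integer programming. Lortz et al. (2015) characterized solvability for a broad class of infinite horizon problems. Prat et al. (2024) characterized the least forecast horizon in deterministic energy storage and bounded it below in terms of the storage parameters. Closed-form horizons are known for monotone production planning (Smith and Zhang (1998), Cheevaprawatdomrong and Smith (2004)). Our first result shows that such formulas cannot extend to the class of CSSG. We know of no earlier sharp bounds for that class.

Several of our tools are classical. The upper bound in the second result uses the splitting argument of Dubins and Freedman (1966). The third result adapts the method of Erdős (1945) for the Littlewood–Offord problem to a nonlinear recursion.

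The idea of writing a computation into the digits of contracting affine maps is taken from Dube (1993); see also Jolivet and Kari (2014). In those constructions the contraction ratios vary from map to map. Our maps share one nonnegative linear part, which lets them arise from a monotone selling problem. Undecidability is also known for partially observed MDPs (Madani et al. (2003)), whereas the processes here are fully observed.

All of our results concern exact optimality, as do those of CSSG. They do not affect the usual geometric bounds on the loss in value caused by truncating the horizon.

Section 2 sets out the model. Section 3 treats random forecasts in general, and section 4 specializes to one asset. Section 5 encodes computations as discounted sums, and section 6 applies the encoding to the sale of two assets.

### A Well-Posed Problem with a Very Distant Horizon

The following example, specified in section 3, indicates what finite termination allows. There are three states, each with two actions, and $\alpha=0.99$. The transition probabilities are stationary multiples of $10^{-4}$. Only the reward in one state varies, and a fair coin decides its sign in each period.

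The difference in value between the two lower states behaves like a moving average of future tosses. The difference between the two upper states, which decides the first action in the lowest state, responds only when that average is unusually far from zero. Until such an episode is seen, either action may be the right one.

The problem is well-posed with probability one. Nevertheless, with probability above $0.999$, its least forecast horizon exceeds $10^{30}$. By comparison, every one-asset problem with the same $\alpha$, offers in $\{0,1,2\}$, and two regimes chosen by a fair coin has expected horizon below $4300$.

## 2. Problem Formulation and Assumptions

Fix $0<\alpha<1$. The state space is $S=\{0,\dots,s\}$, and the actions in state $i$ form a finite integer interval $D_i$. Let $L=\{(i,k):k\in D_i\}$. A *regime* $e$ specifies a reward $\rho_e(i,k)$ and a distribution for the next state, for each $(i,k)\in L$. A *menu* $F$ is a finite set of regimes, and a *forecast* is a sequence $\phi=(\phi_1,\phi_2,\dots)\in F^\infty$. We maximize expected total discounted reward. The first four assumptions of CSSG are as follows.

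**Assumption 1.** $L$ is closed under componentwise maxima and minima.

**Assumption 2.** Each $\rho_e$ has increasing differences on $L$.

**Assumption 3.** The distribution of the next state $J_e(k)$ depends only on $e$ and $k$.

**Assumption 4.** $J_e(k)$ is stochastically nondecreasing in $k$.

Their Assumption 5, summability of the discounted rewards, holds for every finite menu.

For $v\in\mathbb R^S$, let $\Delta v=(v(j)-v(j-1))_{j=1}^s$ be its vector of marginal values. If the next period's marginal values are $x$, then action $k$ in state $i$ is worth, up to a common constant,
$$f_e(x;i,k)=\rho_e(i,k)+\alpha\sum_{j=1}^s \operatorname{Prob}[J_e(k)\ge j]\,x_j .$$
Let $G_e(x)$ be the vector of marginal values of $i\mapsto\max_k f_e(x;i,k)$. Let $v(\phi)$ denote the optimal value vector under $\phi$.

**Assumption 6.** There are *extreme regimes* $\underline e,\bar e\in F$ whose homogeneous forecasts have marginal values $\underline x,\bar x$ satisfying $G_e(\underline x)\ge\underline x$ and $G_e(\bar x)\le\bar x$ for all $e\in F$.

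Assumption 7 of CSSG is a concavity condition at states with three or more actions. It holds vacuously in all our examples, and our upper bounds do not use it.

The next two lemmas restate the monotonicity theory of CSSG in the form we need. We write $\|\cdot\|$ for the $\ell_1$ norm.

**2.1 Lemma.** *Suppose Assumptions 1 through 4 hold.*

(i) *For $k<k'$ in $D_i$, the difference $f_e(x;i,k')-f_e(x;i,k)$ is nondecreasing in $x$. Hence so are the least and greatest maximizing actions.*

(ii) *Each $G_e$ is order preserving, and $\|G_e(x')-G_e(x)\|\le\alpha\|x'-x\|$.*

(iii) *If Assumption 6 also holds, then $\underline x\le\Delta v(\phi)\le\bar x$ for every forecast $\phi$.*

**Proof.** Part (i) follows from Assumption 4.

For (ii), first let $x\le x'$, and let $V(i),V'(i)$ be the corresponding maxima. The quantity $u(k)=f_e(x';i,k)-f_e(x;i,k)$ is independent of $i$, is nondecreasing in $k$, and lies in $[0,\alpha\|x'-x\|]$. Thus $\delta=V'-V$ takes values in the same interval, and it suffices to show that $\delta$ is nondecreasing.

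Let $k$ attain $V'(i-1)$ and let $k'$ attain $V(i)$. If $k\le k'$, then $\delta(i)\ge u(k')\ge u(k)\ge\delta(i-1)$. If $k>k'$, both actions are feasible in both states by Assumption 1, and
$$V'(i)-V'(i-1)\ge\rho_e(i,k)-\rho_e(i-1,k)\ge\rho_e(i,k')-\rho_e(i-1,k')\ge V(i)-V(i-1).$$
For unordered $x,x'$, apply this result to their componentwise minimum and maximum.

By (ii) and boundedness of the values, $G_{\phi_1}\cdots G_{\phi_N}(x)\to\Delta v(\phi)$ for every $x$. Taking $x=\underline x$ and $x=\bar x$ gives (iii). $\square$

**Definition (least forecast horizon).** An integer $N\ge1$ is a *forecast horizon* for $\phi$ if one first policy is optimal, in every state, for all forecasts in $F^\infty$ beginning with $\phi_1,\dots,\phi_N$. Let $H(\phi)$ be the least such $N$, or $\infty$ if there is none. Put $H(F)=\sup_\phi H(\phi)$.

By König's lemma, $H(F)<\infty$ if and only if every forecast is well-posed. In that case $H(F)$ is the smallest fixed window with which a rolling horizon rule can always choose an optimal policy.

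Let $\bar\lambda^N(i)$ be the least maximizer of $f_{\phi_1}(G_{\phi_2}\cdots G_{\phi_N}(\bar x);i,\cdot)$. Let $\underline\gamma^N(i)$ be the greatest maximizer when $\bar x$ is replaced by $\underline x$. By Lemma 2.1 and Assumption 6, $\bar\lambda^N$ is nonincreasing in $N$ and $\underline\gamma^N$ is nondecreasing. The algorithm of CSSG stops at the first $N$ with $\bar\lambda^N\le\underline\gamma^N$.

**2.2 Lemma.** *Suppose Assumptions 1 through 6 hold. Then $N$ is a forecast horizon if and only if $\bar\lambda^N\le\underline\gamma^N$.*

**Proof.** A policy optimal for both extreme completions is at least $\bar\lambda^N$ and at most $\underline\gamma^N$. This proves necessity.

Conversely, let $k=\bar\lambda^N(i)\le\underline\gamma^N(i)$. By Lemma 2.1, $k$ is at least as good as every larger action under every completion. In particular, $k$ is optimal under the lower completion. By Lemma 2.1 again, it is at least as good as every smaller action under every completion. $\square$

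## 3. Forecast Horizons for Random Forecasts

**Definition ($p$-random forecast).** Let $0<p\le1/2$. A random forecast is *$p$-random* if its regimes are independent and, in each period, each of the two extreme regimes has probability at least $p$.

The planner still observes the realized regimes, and $H=H(\phi)$ keeps its meaning. Define the *condition number*
$$\kappa=\frac{\|\bar x-\underline x\|}{\min\{\bar x_j-\underline x_j:\ \bar x_j>\underline x_j\}},$$
with $\kappa=1$ if $\bar x=\underline x$.

**3.1 Theorem.** *Suppose Assumptions 1 through 6 hold. Put $A=\sum_i(|D_i|-1)$ and $M=\lceil\ln(2\kappa)/\ln(1/\alpha)\rceil$. A $p$-random forecast is well-posed with probability one, and*
$$E[H]\le1+AMp^{-M}.$$

**Proof.** Let $x^*=(\underline x+\bar x)/2$. Every $G_e$ maps the box $[\underline x,\bar x]$ into itself. The number $\alpha^M\|\bar x-\underline x\|$ is at most half the length of each nondegenerate side of this box. Hence Lemma 2.1(ii) gives
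$$G_{\underline e}^M(\bar x)\le x^*\le G_{\bar e}^M(\underline x).$$

The integer $\sum_i(\bar\lambda^N(i)-\underline\gamma^N(i))^+$ is at most $A$, and its terms are nonincreasing in $N$. Suppose that term $i$ is positive. Let $k$ be an optimal first action in state $i$ when the marginal values after period $N$ are $x^*$.

If $k>\underline\gamma^N(i)$, then $M$ further periods of $\bar e$ give $\underline\gamma^{N+M}(i)\ge k$. Otherwise $k<\bar\lambda^N(i)$, and $M$ further periods of $\underline e$ give $\bar\lambda^{N+M}(i)\le k$. Thus, until the sum reaches zero, each block of $M$ periods reduces it with conditional probability at least $p^M$. The bound follows from Lemma 2.2. $\square$

This bound comes from waiting for long runs of one regime. We now construct problems in which that wait is necessary.

Choose $0<\eta\le1/3$ and $0<\theta<1$, and put $\mu=\alpha(1-2\eta)$. The menu $F(\eta,\theta)$ has regimes $\sigma\in\{-1,0,1\}$, with the following data.

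| State | Action | $\operatorname{Prob}[J\ge1]$ | $\operatorname{Prob}[J\ge2]$ | Reward |
|---|---|---|---|---|
| 0 | 0 | $\eta$ | $0$ | $-(1-\mu)\sigma$ |
| 0 | 1 | $\eta$ | $\eta$ | $-(1-\mu)\sigma$ |
| 1 | 2 | $1-2\eta$ | $\eta$ | $-\alpha\eta\theta$ |
| 1 | 3 | $1-\eta$ | $\eta$ | $0$ |
| 2 | 4 | $1-\eta$ | $2\eta$ | $0$ |
| 2 | 5 | $1$ | $2\eta$ | $-\alpha\eta\theta$ |

The set $L$ is a chain and no two states share an action, so Assumptions 1 through 3 hold. Both probability columns are nondecreasing, which is Assumption 4.

Write $(x,y)$ for the two marginal values. Taking the maximum in each state gives $G_\sigma(x,y)=(x',y')$, where
$$
\begin{aligned}
x'&=(1-\mu)\sigma+\mu x+\alpha\eta(-\theta-x)^++\alpha\eta\min\{y,0\},\\
y'&=\alpha\eta\,[\,y+(x-\theta)^+-(-\theta-x)^+\,].
\end{aligned}\tag{3.1}
$$
Since $G_\sigma$ is nondecreasing in $\sigma$, Assumption 6 holds with extreme regimes $\pm1$. Substitution shows that the fixed points of $G_1$ and $G_{-1}$ are, respectively,
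$$\Big(1,\ \frac{\alpha\eta(1-\theta)}{1-\alpha\eta}\Big)\quad\text{and}\quad\Big(-\theta-b,\ -\frac{\alpha\eta b}{1-\alpha\eta}\Big),\tag{3.2}$$
where
$$b=\frac{(1-\theta)(1-\mu)}{1-\mu+\alpha\eta(1-2\alpha\eta)/(1-\alpha\eta)}\in(0,1-\theta).$$
Their first coordinates differ by an amount in $(1,2)$. Their second coordinates differ by an amount in $(\alpha\eta(1-\theta),1)$. Consequently
$$\kappa\le\frac{3}{\alpha\eta(1-\theta)}.\tag{3.3}$$

For a forecast $(\sigma_n)$, define $Z_{n,j}=(1-\mu)\sum_{i=0}^{j-1}\mu^i\sigma_{n+i}$.

**3.2 Lemma.** *If $|Z_{n,j}|\le\theta$ whenever $2\le n\le n+j-1\le N$, then $H>N$.*

**Proof.** Let $(x_n,y_n)$ be the marginal values in period $n$ when period $N$ is followed by an extreme completion. Then $(x_{N+1},y_{N+1})$ is one of the points (3.2). In state 0 of period 1, the advantage of action 1 over action 0 is $\alpha\eta y_2$. It suffices to show that $y_2>0$ for the upper completion and $y_2<0$ for the lower one.

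For the upper completion, we prove by backward induction that $y_n>0$ and $x_n\ge-\theta$. Both hold at $N+1$. If they hold at all indices from $n+1$ to $N+1$, then (3.1) gives
$$y_n\ge\alpha\eta y_{n+1}>0,\qquad x_n\ge Z_{n,N+1-n}+\mu^{N+1-n}\ge-\theta.$$

For the lower completion, (3.1) and the inequality $\alpha\eta\le\mu$ give
$$x_n\le(1-\mu)\sigma_n+\mu\max\{x_{n+1},-\theta\}.$$
Fix $2\le n\le N$, and let $m>n$ be the first index with $x_m\le-\theta$. We have $m\le N+1$ by (3.2). Iterating the last inequality gives $x_n\le Z_{n,m-n}\le\theta$. Thus the term $(x-\theta)^+$ vanishes throughout, and $y_n\le\alpha\eta y_{n+1}$ for $2\le n\le N$. Since $y_{N+1}<0$, we obtain $y_2<0$. $\square$

**3.3 Theorem.** *Consider menus with three states and two actions per state which satisfy Assumptions 1 through 7.*

(i) *Fix $\alpha$ and $p$. Let $W(\kappa)$ be the supremum of $E[H]$ over such menus with condition number at most $\kappa$, and over $p$-random forecasts. Then*
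$$\lim_{\kappa\to\infty}\frac{\ln W(\kappa)}{\ln\kappa}=\frac{\ln p}{\ln\alpha}.$$

(ii) *Let $T\ge2$. For the menu $F(T^{-2},9/10)$, with the regimes $\pm1$ chosen by independent fair tosses,*
$$\operatorname{Prob}[H\le N]\le16Ne^{-0.81T}\quad\text{for all }N.$$

**Proof.** (i) The upper bound is Theorem 3.1. For the lower bound, take an integer $M\ge3$ and put $\eta=1/M$ and $\theta=1-(1-\mu)\mu^{M-1}$. Give the regimes $-1,0,1$ the probabilities $p,1-2p,p$. Since $(1-2/M)^{M-1}$ is bounded away from zero, (3.3) shows that the condition number is at most $CM\alpha^{-M}$, where $C$ depends only on $\alpha$.

The weights $(1-\mu)\mu^i$ sum to one, and each of the first $M$ is at least $1-\theta$. Hence $|Z_{n,j}|>\theta$ requires that $j\ge M$ and that $\sigma_n,\dots,\sigma_{n+M-1}$ all equal $1$ or all equal $-1$. By Lemma 3.2, $\operatorname{Prob}[H\le N]\le2Np^M$. Taking $N=\lfloor p^{-M}/4\rfloor$ gives $E[H]\ge p^{-M}/8$.

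The largest $M$ with $CM\alpha^{-M}\le\kappa$ is $(1+o(1))\ln\kappa/\ln(1/\alpha)$. This proves (i).

(ii) For independent fair signs, the maximal form of the inequality of Hoeffding (1963) states that
$$\operatorname{Prob}\Big[\sup_j\Big|\sum_{i\le j}a_i\sigma_i\Big|>\theta\Big]\le2\exp\Big(-\frac{\theta^2}{2\sum_i a_i^2}\Big).$$
Here $\sum a_i^2=(1-\mu)/(1+\mu)$. Since $1-\mu\le(T+2)/T^2$, its reciprocal is at least $2T-5$. Lemma 3.2 and a union bound over $n$ give
$$\operatorname{Prob}[H\le N]\le2Ne^{-0.405(2T-5)}\le16Ne^{-0.81T}.\qquad\square$$

The example of section 1 is part (ii) with $T=100$ and $N=10^{30}$.

## 4. Application to Selling One Asset

A regime now consists of a holding cost $h\ge0$ and the distribution $q$ of the next offer $X\in\{0,\dots,g\}$, where $g\ge2$. The seller either accepts the current offer or pays $h$ and waits. The value $c_n$ of waiting in period $n$ is the acceptance threshold. It satisfies $c_n=C_{\phi_n}(c_{n+1})$, where
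$$C_e(c)=-h+\alpha E[\max\{X,c\}].$$
Each $C_e$ is convex, nondecreasing, $\alpha$-Lipschitz, and constant on $(-\infty,0]$. Its fixed point is less than $g$.

Let $e^-$ and $e^+$ be regimes with the least and greatest fixed points, $c^-$ and $c^+$. Every $C_e$ maps $[c^-,c^+]$ into itself, so all thresholds lie in this interval. With the sold state placed last, the marginal values are nonincreasing in the threshold. Thus $e^-$ and $e^+$ are extreme regimes in the sense of Assumption 6. The other assumptions are verified in section 7 of CSSG. We assume $c^-<c^+$, since otherwise $H=1$.

For a word $w=w_1\cdots w_N$ of regimes, put $C_w=C_{w_1}\circ\cdots\circ C_{w_N}$, and let $I(w)$ be the open interval $(C_w(c^-),C_w(c^+))$. Then
$$H(\phi)>N\iff I(\phi_1\cdots\phi_N)\text{ contains an element of }\{0,\dots,g\}.\tag{4.1}$$
Let $Q_N$ be the supremum of $\operatorname{Prob}[\tau\in I(\phi_1\cdots\phi_N)]$ over all real $\tau$ and all $p$-random forecasts from the menu.

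**4.1 Lemma.** *We have $Q_{N+N'}\le Q_NQ_{N'}$. Moreover, for $1\le m\le N$,*
$$Q_N\le\frac{\lceil T\alpha^{N-m}\rceil}{\sqrt{2pm}}.$$

**Proof.** The intervals are nested: $I(ww')\subseteq I(w)$. If $\tau\in I(w)$, choose $\tau'$ with $C_w(\tau')=\tau$. By monotonicity, $\tau\in I(ww')$ implies $\tau'\in I(w')$. Conditioning on $w$ gives the first claim.

For the second claim, put $R=c^+-c^-$ and $k=\lceil T\alpha^{N-m}\rceil$. For $c,c'\in[c^-,c^+]$ we have $C_{e^-}(c)\le c^-+\alpha(c-c^-)$ and $C_{e^+}(c')\ge c^+-\alpha(c^+-c')$. Therefore
$$C_{e^-}(c)-C_{e^+}(c')\le\alpha(c-c')-R/T.\tag{4.2}$$

Suppose that $w'$ is obtained from $w$ by changing $e^-$ to $e^+$ in at least $k$ of the first $m$ positions. Consider
$$\delta_n=\big(C_{w_n\cdots w_N}(c^+)-C_{w'_n\cdots w'_N}(c^-)\big)^+.$$
We have $\delta_{m+1}\le\alpha^{N-m}R$. At an unchanged position, $\delta_n\le\delta_{n+1}$. At a changed position, (4.2) gives $\delta_n\le(\delta_{n+1}-R/T)^+$. Hence $\delta_1=0$, so $I(w)$ and $I(w')$ are disjoint.

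We may generate a $p$-random forecast by declaring each period *free* with probability $2p$, independently. A fair coin chooses between $e^-$ and $e^+$ in a free period, and the other periods use the residual distribution. Condition on everything except the coins in the $J$ free periods among the first $m$.

The outcomes of these coins correspond to subsets of a $J$-element set. By the preceding paragraph, those outcomes for which $\tau\in I(w)$ contain no chain of $k+1$ sets. By Erdős (1945), such a family has at most $k\binom{J}{\lfloor J/2\rfloor}$ members. Its conditional probability is therefore at most $k/\sqrt{J+1}$.

Finally, $J$ is binomial with parameters $m$ and $2p$, so $E[1/(J+1)]\le1/(2pm)$. Jensen's inequality completes the proof. $\square$

**4.2 Theorem.** *For every one-asset menu and every $p$-random forecast,*
$$E[H]\le\tfrac12T\ln T+T\ln g+20T/p.$$

**Proof.** Let $N_0=\lceil T\ln g\rceil$. Since $C_e(c)=C_e(\max\{c,0\})$ and $\alpha\le e^{-1/T}$, the interval $I(\phi_1\cdots\phi_{N_0})$ has length at most $\alpha^{N_0}g\le1$. It therefore contains at most one offer. Conditioning as in Lemma 4.1 gives
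$$E[H]\le N_0+\sum_{N\ge0}Q_N.$$

Take $m=\lceil8T/p\rceil$ and $\ell=\lceil\frac12T\ln T\rceil$. Then $\alpha^\ell\le T^{-1/2}$, and Lemma 4.1 yields
$$Q_{m+\ell+j}\le\tfrac14(\alpha^j+T^{-1/2}),\qquad j\ge0.$$
In particular, $Q_{m+2\ell}\le1/(2\sqrt T)$. By submultiplicativity, the terms with $N\ge m+2\ell$ sum to at most $(m+2\ell)/\sqrt T$. Hence
$$\sum_{N\ge0}Q_N\le\ell+2m+\frac T4+\frac{9\ell}{4\sqrt T}.$$
Using $\ell/\sqrt T\le T/e+1$ and $T>1$, we obtain $E[H]\le\frac12T\ln T+T\ln g+16T/p+8T$. The result follows because $p\le1/2$. $\square$

**4.3 Theorem.** *For every $g\ge2$ and $T>4$, there is a one-asset menu of two regimes, differing only in holding cost, for which independent fair tosses give*
$$E[H]\ge\frac{g-1}{2g}\,T\ln T-O(T),$$
*with an absolute implied constant. Thus no constant smaller than $\frac12$ makes Theorem 4.2 true for all $g$.*

**Proof.** Put $T'=T(g-1)/g-1$ and $\mu=1-1/T'$. Then $0<\mu<\alpha$, and $h^*=(\alpha-\mu)g-(1-\mu)$ is positive. Let the offer be $0$ with probability $\mu/\alpha$, and $g$ otherwise. Choose $0<\varepsilon<\min\{1,h^*\}$, and give regime $\sigma=\pm1$ the holding cost $h^*-\varepsilon(1-\mu)\sigma$. On $[0,g]$,
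$$C_\sigma(c)-1=\mu(c-1)+\varepsilon(1-\mu)\sigma,$$
so $c^\pm=1\pm\varepsilon$.

It follows that $1\in I(\sigma_1\cdots\sigma_N)$ exactly when
$$\Big|(1-\mu)\sum_{n=1}^N\mu^{n-1}\sigma_n\Big|<\mu^N.$$
The random variable inside the absolute value has mean zero and variance at most $1/T'$. By (4.1) and Chebyshev's inequality, $\operatorname{Prob}[H>N]\ge1-\mu^{-2N}/T'$. Summing over those $N\ge0$ with $\mu^{-2N}\le T'$ gives
$$E[H]\ge\frac{\ln T'}{2\ln(1/\mu)}-\frac1{1-\mu^2}\ge\tfrac12(T'-1)\ln T'-T'.\qquad\square$$

For comparison with section 6, we record a worst-case bound. It uses the familiar pigeonhole argument for expansions in an integer base.

**4.4 Theorem.** *Suppose that $\alpha$ and the data of a one-asset menu are rational, and that every slope of every $C_e$ on $[c^-,c^+]$ is zero or the reciprocal of an integer. Let $K$ be a common denominator of the numbers $h$ and $\alpha q(i)$ over all regimes. Then either $H(F)=\infty$ or $H(F)\le gK$.*

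**Proof.** Suppose $H(\phi)>N=gK$, and let $y_0$ be an offer in $I(\phi_1\cdots\phi_N)$. Choose $y_N\in(c^-,c^+)$ which the composite map sends to $y_0$, and put $y_{n-1}=C_{\phi_n}(y_n)$.

Each $y_n$ lies in the open interval $I(\phi_{n+1}\cdots\phi_N)$, since otherwise $y_0$ would be an endpoint of its interval. The left slope of $C_{\phi_n}$ at $y_n$ is positive. Indeed, a zero slope would make $C_{\phi_n}$ constant on $(-\infty,y_n]$, and again $y_0$ would be an endpoint. Thus $y_n$ is the unique preimage of $y_{n-1}$. By induction, $y_n\in K^{-1}\mathbb Z\cap(0,g)$ for $n\ge1$.

Consequently $y_n=y_{n'}$ for some $1\le n<n'\le N$. Repeat the regimes $\phi_{n+1},\dots,\phi_{n'}$ forever after period $n$. At every horizon, the unique preimage of $y_0$ then lies in $(c^-,c^+)$. By (4.1), this forecast is not well-posed. $\square$

## 5. Computations as Discounted Sums

A *queue machine* has finite sets of states and letters, and starts in state $r_0$ with a nonempty word in its queue. An instruction $(r,b;r',b',b'')$ applies when the state is $r$ and the first letter is $b$. It removes $b$, changes the state to $r'$, and appends $b'b''$. At most one instruction applies to each pair $(r,b)$, and the machine stops when none does. The next lemma is a version of a classical simulation.

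**5.1 Lemma.** *For each Turing machine there is a queue machine which, started on the initial configuration, stops if and only if the Turing machine halts. It makes at least as many steps as the Turing machine.*

**Proof.** We use Turing machines with one tape, infinite to the right, whose head never leaves the tape. Write a configuration as a word in which the scanned symbol is tagged with the state. Each letter of the next configuration is determined by the corresponding letter and its two neighbors. Introduce a separator $\ast$ and a filler $\#$, and write $\sqcup$ for the blank.

The state of the queue machine records the last two nonfiller letters read, initially $(\ast,\ast)$. On reading $\#$, it keeps its state and appends $\#\#$. On reading a letter tagged with a halting state, it stops. On reading any other letter $b_3$ in state $(b_1,b_2)$, it moves to $(b_2,b_3)$. If $b_2=\ast$, it appends $\sqcup\,\ast$. Otherwise it appends the updated value of $b_2$, followed by $\#$.

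With fillers deleted, the letters passing through the queue are $W_0\sqcup\ast\,W_1\sqcup\ast\,W_2\cdots$, where $W_{j+1}$ is the configuration following $W_j\sqcup$. Both claims follow. $\square$

Number the letters $0,\dots,K-1$, and number the states by distinct nonnegative multiples of $K$. The sum $r+b$ then determines the pair $(r,b)$. Let $R\ge2$ be an integer exceeding all these sums. Let $z$ be the reciprocal of an integer greater than $2R$.

Let $\mathcal E$ consist of the instructions and two further symbols, $\oplus$ and $\ominus$. For an instruction $e=(r,b;r',b',b'')$, put $a(e)=r+b$. Put $a(\oplus)=R$ and $a(\ominus)=-R$, with $r'=b'=b''=0$ for these two symbols. Given an initial queue $w_1\cdots w_\ell$, define
$$\xi(e)=a(e)-zr',\qquad\zeta(e)=z^\ell(b'+zb''),\qquad\tau=r_0+\sum_{j=1}^\ell w_jz^{j-1}.$$
For an instruction, $-1<\xi(e)\le R-1$ and $0\le\zeta(e)<1$. Hence, for all $e\in\mathcal E$,
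$$-R\le\xi(e)\le R,\qquad-R\le\xi(e)-\zeta(e)\le R.\tag{5.1}$$
Both upper bounds are attained at $\oplus$, and both lower bounds at $\ominus$. Also $0\le\tau\le R$. For a sequence $\mathbf e\in\mathcal E^\infty$, put
$$\Psi(\mathbf e)=\sum_{n\ge1}z^{n-1}\xi(e_n)-\sum_{n\ge1}z^{2(n-1)}\zeta(e_n)-\tau.$$

**5.2 Lemma.** *Suppose that the queue machine makes exactly $t$ steps, where $0\le t\le\infty$.*

(i) *If $t<\infty$, then $\Psi$ never vanishes, and its sign is determined by $e_1,\dots,e_{t+1}$.*

(ii) *If $e_1,\dots,e_N$ are the first $N$ instructions executed, then $\Psi(\mathbf e)>0$ when $e_{N+1}=\oplus$, and $\Psi(\mathbf e)<0$ when $e_{N+1}=\ominus$.*

**Proof.** Form the word
$$w_1\cdots w_\ell\;b'(e_1)\,b''(e_1)\;b'(e_2)\,b''(e_2)\cdots.$$
Let $\hat a_n$ be its $n$th letter plus $r'(e_{n-1})$, where $r'(e_0)$ means $r_0$. Then $0\le\hat a_n<R$, and $\hat a_n$ depends only on $e_1,\dots,e_{n-1}$. Collecting powers of $z$ gives
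$$\Psi(\mathbf e)=\sum_{n\ge1}\big(a(e_n)-\hat a_n\big)z^{n-1}.$$
The coefficients are integers of absolute value at most $2R-1$, and $(2R-1)z/(1-z)<1$. So the first nonzero coefficient, if there is one, determines the sign of $\Psi$.

Suppose that $e_1,\dots,e_{n-1}$ are the first instructions executed. Then $\hat a_n$ encodes the state and first letter before step $n$. The $n$th coefficient is therefore zero exactly when $e_n$ is the applicable instruction. It is positive for $\oplus$ and negative for $\ominus$. Both parts follow by induction on $n$. $\square$

## 6. Application to Selling Two Assets

Suppose that the seller of section 4 owns two identical assets. Each offer is for one asset, and each asset retained at the end of a period costs $h$. A regime is again a pair $(q,h)$.

Let $(m,i)$ denote the state with $m$ assets and current offer $i$. Order the states as
$$(2,0)<\dots<(2,g)<(1,0)<\dots<(1,g)<\text{sold}.$$
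Take the action to be the total number of assets sold after the decision. The action sets in the three blocks are $\{0,1\}$, $\{1,2\}$ and $\{2\}$. Their endpoints are nondecreasing, which gives Assumption 1.

Two states share two actions only within a block. There the immediate advantage of accepting is $i+h$, which gives Assumption 2. The action determines the block of the next state, and the next offer is independent of the current one. This gives Assumptions 3 and 4. Assumptions 5 and 7 are automatic, so only Assumption 6 depends on the menu.

The optimal values have the form
$$v_n(1,i)=\max\{i,c_n\},\qquad v_n(2,i)=c_n+\max\{i,d_n\},$$
where $c_n$ and $d_n$ are the acceptance thresholds with one and two assets. The optimality equations become
$$
\begin{aligned}
c_n&=-h_n+\alpha E[\max\{X,c_{n+1}\}],\\
d_n&=-h_n+\alpha\big(c_{n+1}+E[\max\{X,d_{n+1}\}]-E[\max\{X,c_{n+1}\}]\big).
\end{aligned}\tag{6.1}
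$$
For thresholds in $[0,g]$, the marginal values between blocks equal $-g$. Those within a block are nonincreasing in that block's threshold. Hence Assumption 6 holds whenever all thresholds lie in $[0,g]$ and two homogeneous forecasts give the componentwise least and greatest pairs $(c_1,d_1)$.

The *size* of a rational menu is the number of bits in its description.

**6.1 Theorem.** *Fix a rational $\alpha\in(1/2,1)$ and a Turing machine. From each input $w$ one can compute a rational two-asset menu $F_w$, with $g=4$, which satisfies Assumptions 1 through 7. Its size is $O(|w|+1)$, and its number of regimes is bounded independently of $w$. Moreover:*

(i) *If the machine halts on $w$ after $t$ steps, then every forecast has a unique optimal policy in every period, and $t<H(F_w)<\infty$.*

(ii) *If the machine does not halt on $w$, then some forecast is not well-posed.*

**Proof.** Take the queue machine of Lemma 5.1, and use the notation of section 5. We will arrange that $d_1-1$ is a positive multiple of $\Psi$. The critical decision is then whether to accept an initial offer of 1.

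All regimes will have
$$q(0)=\frac{z^2}\alpha,\qquad q(1)=0,\qquad q(2)=\frac{z-z^2}\alpha,\qquad q(3)+q(4)=1-\frac z\alpha.$$
A regime is thus specified by $h$ and by $\nu=E[X\mid X\ge3]\in[3,4]$. When $2<c_{n+1}<3$ and $0<d_{n+1}<2$, equations (6.1) reduce to
$$
\begin{aligned}
c_n&=-h_n+zc_{n+1}+(\alpha-z)\nu_n,\\
d_n&=-h_n+z^2d_{n+1}+(\alpha-z)c_{n+1}+2(z-z^2).
\end{aligned}\tag{6.2}
$$

We first choose a reference point. Since $\alpha>1/2$, there is a rational $c^*\in(2,3)$ with $c^*+(c^*-1)/\alpha<4$. For a rational $\varepsilon>0$, put $d^*=1-\varepsilon\tau$. The pair $(c^*,d^*)$ is stationary for (6.2) under the data
$$h^*=(\alpha-z)c^*+2(z-z^2)-(1-z^2)d^*,\qquad\nu^*=\frac{(1-z)c^*+h^*}{\alpha-z}.$$
As $z,\varepsilon\to0$, we have, uniformly in $w$,
$$h^*\to\alpha c^*-1>0,\qquad\nu^*\to c^*+(c^*-1)/\alpha\in(3,4).$$
Fix $z$ so small that $h^*>0$ and $3<\nu^*<4$ at $\varepsilon=0$.

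Put $\omega=(z-z^2)/(\alpha-z)$. To each $e\in\mathcal E$ assign the regime
$$h(e)=h^*-\varepsilon\big(\xi(e)-\zeta(e)\big),\qquad\nu(e)=\nu^*+\varepsilon\,\frac{\omega\xi(e)-\xi(e)+\zeta(e)}{\alpha-z}.$$
For a forecast $\mathbf e$, define
$$U_n=\sum_{j\ge0}z^j\xi(e_{n+j}),\qquad V_n=\sum_{j\ge0}z^{2j}\zeta(e_{n+j}).$$
We claim that the thresholds are
$$c_n=c^*+\varepsilon\omega U_n,\qquad d_n=d^*+\varepsilon(U_n-V_n).\tag{6.3}$$

The quantities $\xi,\zeta,\tau,U_n,V_n$ are bounded independently of $w$ and $\mathbf e$. We can therefore fix one $\varepsilon>0$ for which all regimes have $h>0$ and $3<\nu<4$, and all the pairs (6.3) lie in $(2,3)\times(0,2)$.

In deviations from the reference point, (6.2) reads
$$\begin{pmatrix}c_n-c^*\\ d_n-d^*\end{pmatrix}=\begin{pmatrix}z&0\\ \alpha-z&z^2\end{pmatrix}\begin{pmatrix}c_{n+1}-c^*\\ d_{n+1}-d^*\end{pmatrix}+\varepsilon\begin{pmatrix}\omega\xi(e_n)\\ \xi(e_n)-\zeta(e_n)\end{pmatrix}.\tag{6.4}$$
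Since $(\alpha-z)\omega=z-z^2$, the pairs (6.3) satisfy (6.4), and hence (6.1). The discounted optimality equations have only one bounded solution, so the claim holds. In particular,
$$d_n=1+\varepsilon\,\Psi(e_n,e_{n+1},\dots).\tag{6.5}$$

The matrix in (6.4) is nonnegative. By (5.1), the last vector in (6.4) is componentwise greatest for $\oplus$ and least for $\ominus$. The two corresponding homogeneous forecasts therefore give the greatest and least thresholds. This verifies Assumption 6. The constants $c^*,z,\varepsilon$ do not depend on $w$, so each datum has $O(|w|+1)$ bits.

Because $2<c_n<3$ and $0<d_n<2$, the optimal action in every state other than $(2,1)$ is unique and does not depend on the forecast. In state $(2,1)$, equation (6.5) shows that it is determined by the sign of $\Psi$.

If the Turing machine halts after $t$ steps, the queue machine stops after some $t'\ge t$ steps. Lemma 5.2(i) gives uniqueness in every period, and $H(F_w)\le t'+1$. Lemma 5.2(ii) gives $H(F_w)>t'$. This proves (i).

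Otherwise, consider the forecast formed by the infinite sequence of executed instructions. By Lemma 5.2(ii), each of its prefixes has two completions with different unique optimal actions in state $(2,1)$. This proves (ii). $\square$

Fix a universal Turing machine with the following standard property. For each machine there is a word $\pi$ such that the universal machine halts on $\pi w$ exactly when that machine halts on $w$, and takes at least as many steps. Let $\beta(n)$ be its longest finite running time on binary inputs of length at most $n$. This version of the busy beaver function of Radó (1962) eventually exceeds every computable function.

**6.2 Corollary.** *Fix a rational $\alpha\in(1/2,1)$, and consider rational two-asset menus with $g=4$ which satisfy Assumptions 1 through 7.*

(i) *It is undecidable whether every forecast from such a menu is well-posed. Equivalently, it is undecidable whether some rolling horizon rule with a fixed window always chooses an optimal policy.*

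(ii) *Let $\Lambda(n)$ be the largest finite value of $H(F)$ over such menus of size at most $n$. There is a constant $C$ such that, for all large $n$,*
$$\beta(\lfloor n/C\rfloor)\le\Lambda(n)\le\beta(n+C).$$
*The lower bound holds even among menus for which every forecast has a unique optimal policy in every period.*

**Proof.** Part (i) and the lower bound follow from Theorem 6.1, applied to the universal machine.

For the upper bound, consider a machine which reads $F$ and solves its finitely many homogeneous problems to find $\underline x$ and $\bar x$. For $N=1,2,\dots$, it applies the test of Lemma 2.2 to all words of length $N$, and it halts when they all pass. It halts exactly when $H(F)<\infty$, and then takes at least $H(F)$ steps. $\square$

**Remark.** The same obstruction occurs in the one-asset class of Theorem 7.1 of CSSG if the finitely many regimes are allowed a geometric trend in cost. Let the offer be 0 with probability $z/\alpha$, and 2 otherwise. For $\mathbf e\in\mathcal E^\infty$, put
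$$h_n=2(\alpha-z)-(1-z)(1-\varepsilon\tau)-\varepsilon\big(\xi(e_n)-z^{n-1}\zeta(e_n)\big).$$
For small $z$ and $\varepsilon$, these costs are positive and the thresholds lie in $(0,2)$. Solving $c_n=-h_n+zc_{n+1}+2(\alpha-z)$ gives $c_1=1+\varepsilon\Psi(\mathbf e)$.

If the queue machine stops after $t$ steps, then $c_1$ is never an integer. Changing the data after period $N$ moves $c_1$ by at most $2\alpha^N$. So each of these forecasts is well-posed relative to all one-asset forecasts with $g=2$. By Lemma 5.2(ii), one of them has no forecast horizon of length $t$ or less.

**Remark.** The slopes $z$ and $z^2$ in (6.2) are reciprocals of integers. With one asset, a fixed menu and slopes of this kind, Theorem 4.4 bounds every finite $H(F)$ by an exponential function of the size. For such slopes, therefore, computable bounds are lost exactly at the second asset.

We do not know whether a computable bound exists for one-asset menus with arbitrary rational slopes. That question is closely related to the target discounted-sum problem of Boker et al. (2015), whose decidability is open (see Bertrand et al. (2026)). With an integer base and a finite set of weights, the discounted-sum problem is PSPACE-complete [17].
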